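# On the Critical Input Rate of Excitable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the firing rate of a neuron stays reliable at input rates where contraction can no longer be guaranteed. In the worst case over stimuli, it does not. We consider analytic conductance-based models with nondegenerate gates that rest without input and fire tonically when their synapse saturates. A stimulus is a spike train together with an arbitrarily small modulation of the leak. The best average dwell-time bound on the states reachable from rest is then an exact threshold. Below it, all stimuli with small enough modulation give contraction on these states. Above it, one periodic stimulus can have any number of exponentially stable responses, all with different firing rates.

## I. Introduction

A neuron that receives the same stimulus twice may reproduce its spike times, or only its firing rate [1], [2]. The second requirement looks much weaker. Two trials on a common limit cycle, for instance, keep their phase offset forever and still fire equally often. One therefore expects two thresholds as the input becomes denser: a first at which some stimulus destroys timing, and a higher one at which some stimulus destroys the rate. This work shows that the two coincide once an arbitrarily small modulation of the leak is allowed.

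Contraction [3] guarantees that a periodic stimulus has a single periodic response [4]. Cecconi, Bin, Marconi and Sepulchre [5] proved contraction of conductance-based neurons under sparse spike trains by an average dwell-time argument [6]. If perturbations decay at rate $\lambda$ and each impulse costs a factor $k$, then input rates below $\lambda/\ln k$ are safe. They also suggest that the rate may remain reproducible when contraction is lost. Their condition is only sufficient, as is the residence-time condition for FitzHugh–Nagumo neurons in [7], so it does not say what happens beyond the bound.

For switched systems, estimates that charge a factor per switch have a Lyapunov characterization [8]. Worst-case linear growth is known to be approached by periodic inputs in several settings [9], [10]. Stable nonlinear systems can fail to entrain [11], [12], two globally stable maps can compose to one with infinitely many attractors [13], and chaos is observed numerically in pulse-driven Hodgkin–Huxley oscillators [14]. To our knowledge, no earlier result locates the input rate at which the output rate of a neuron can start to depend on its initial state.

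We optimize the bound of [5] over the states reachable from rest and obtain a number $r_*$, defined by estimates on the unmodulated model. Under the three assumptions of Section II, contraction holds robustly below $r_*$. Above $r_*$, we construct periodic stimuli whose stable responses differ by prescribed numbers of full firing cycles per period. We also construct a periodic stimulus whose responses realize a whole interval of firing rates.

Several ingredients are borrowed. We use the contraction of the gates under voltage clamp [15], perturb Jacobians without moving the orbit in the spirit of Franks [16], and rescale a fold to a quadratic map as in homoclinic theory [17], [18]. The work here is to carry out these operations in a fixed neuron, with no loss in input rate, while controlling the number of output spikes.

## II. Modeling Neuron and Stimulus

We use the model of [5] with two additional signals $a$ and $b$:

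$$
\begin{aligned}
\tau_j(v)\dot x_j&=-x_j+\mu_j(v),\qquad j=1,\dots,m,\\
C\dot v&=-i_{\rm ion}(x,v)-\bar g_s s(v-E_s)-a(t)v+b(t),
\end{aligned}\tag{1}
$$

where

$$i_{\rm ion}(x,v)=\bar g_{\rm leak}(v-E_{\rm leak})+\sum_l\bar g_l\varphi_l(x)(v-E_l).$$

The capacitance and maximal conductances are positive. The functions $\tau_j>0$, $\mu_j\in(0,1)$ and $\varphi_l$ are real analytic, with $\varphi_l\ge0$ on $[0,1]^m$. The potential $E_{\rm leak}$ lies strictly between the extreme reversal potentials $E_{\min}$ and $E_{\max}$.

The synapse is driven by a *train*, a locally finite set of impulse times. With $\alpha,\beta>0$,

$$\dot s=-\alpha s\ \text{ between impulses},\qquad s^+=1-e^{-\beta}(1-s)\ \text{ at impulses}.\tag{2}$$

Let $N(t_2,t_1)$ count the impulses in $[t_1,t_2)$, and let $N(t)=N(t,0)$.

A *$\delta$-stimulus* is a train together with piecewise continuous signals satisfying $|a|,|b|\le\delta$. These signals amount to an $O(\delta)$ modulation of $\bar g_{\rm leak}$ and $E_{\rm leak}$, which is the same in every trial. The *mean rate* of a $T$-periodic stimulus is $N(T)/T$.

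Write $y=(x,v)$ and $z=(s,y)$, and set

$$\mathcal Y=[0,1]^m\times[E_{\min},E_{\max}],\qquad \mathcal Z=[0,1]\times\mathcal Y.$$

For small $\delta$, the vector field (1) points strictly into $\mathcal Y$, so $\mathcal Z$ is forward invariant. Only such $\delta$ are considered. The resting voltage is normalized to zero.

**Assumption 1.** *Without input, $z^*=(0,y^*)=(0,x^*,0)$ is a locally exponentially stable equilibrium that attracts all of $\mathcal Z$.*

**Assumption 2.** *The numbers $\tau_j(0)$ are distinct. For every $j$, $\mu_j'(0)\ne0$ and $\partial_{x_j}i_{\rm ion}(x^*,0)\ne0$.*

The first assumption is that of [5]. The second holds for the Hodgkin–Huxley model, whose time constants at rest are about $0.24$, $5.5$ and $8.5$ ms.

As in [5], fix a threshold $v_{\rm th}\neq0$ and a slope $\gamma>0$. An *event* is a time at which $v=v_{\rm th}$ and the right derivative of $v$ is at least $\gamma$.

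A response on a finite interval is *clean* if $v\ne v_{\rm th}$ at its endpoints and, whenever $v=v_{\rm th}$, both one-sided derivatives lie in the same component of $\mathbb R\setminus\{0,\gamma\}$. Uniformly small changes of $v$ and $\dot v$ preserve both cleanness and the number of events.

**Assumption 3.** *With $s\equiv1$ and $a=b=0$, the solution of (1) from $y^*$ converges to a hyperbolic attracting limit cycle $\Gamma$. One turn of $\Gamma$ is clean and contains $q\ge1$ events.*

This describes the tonic regime seen in the high-rate simulations of [5]. Assumptions 1–3 hold throughout.

Finally, let $\mathcal A_\delta$ be the closure of the set of states reachable from $z^*$ by $\delta$-stimuli, and let

$$\mathcal A=\bigcap_{\delta>0}\mathcal A_\delta .$$

Both sets are compact. The first is forward invariant under $\delta$-stimuli, and the second under unmodulated trains.

## III. Critical Rate for Contraction

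Let $X(t)=\partial y(t)/\partial y(0)$.

**Definition 1** (Critical rate). *A pair $(k,\lambda)$, with $k>1$ and $\lambda>0$, is a certificate if there is $c$ such that*

$$\|X(t)\|\le c\,k^{N(t)}e^{-\lambda t}\tag{3}$$

*for all $t\ge0$, all $z(0)\in\mathcal A$ and all trains, with $a=b=0$. The critical rate $r_*$ is the supremum of $\lambda/\ln k$ over all certificates.*

The proof of [5, Thm. 2] gives (3) on all of $\mathcal Z$, so $r_*$ is at least the bound found there. Our first theorem is a robust version of that argument.

**Theorem 1** (Contraction below $r_*$). *For every $r<r_*$ there is $\delta>0$ with the following property. For every $N_0$ there are $K,\sigma>0$ such that, under any $\delta$-stimulus satisfying*

$$N(t_2,t_1)\le N_0+r(t_2-t_1)\qquad\forall\, t_2\ge t_1\ge0,$$

*any two responses starting in $\mathcal A_\delta$ obey*

$$\|z_1(t)-z_2(t)\|\le Ke^{-\sigma t}\|z_1(0)-z_2(0)\|.$$

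*In particular, a periodic $\delta$-stimulus of mean rate at most $r$ has exactly one periodic response in $\mathcal A_\delta$.*

*Proof.* See Appendix.

**Lemma 1.** *The critical rate satisfies $0<r_*<\infty$.*

*Proof.* See Appendix.

A certificate charges every impulse the same factor, regardless of when it arrives. The next result shows that this loses nothing.

**Theorem 2** (Instability above $r_*$). *For every $r>r_*$ and $\delta>0$, some periodic $\delta$-stimulus of mean rate less than $r$ has a periodic response in $\mathcal A_\delta$ with a Floquet multiplier outside the unit circle.*

*Proof.* See Appendix.

## IV. Rate Reliability

An unstable response need not be observable, and need not affect the firing rate. Our main result shows that the same input rates also permit a stable failure of the rate code.

**Theorem 3** (Coexisting firing rates). *Let $r>r_*$ and $\delta>0$.*

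*(i) Given nonnegative integers $n_1,\dots,n_M$, there are a periodic $\delta$-stimulus of mean rate less than $r$ and an integer $n_0$ with the following property. The neuron has $M$ distinct, clean, locally exponentially stable responses in $\mathcal A_\delta$ with the period of the stimulus, and the $i$-th has exactly $n_0+qn_i$ events per period.*

*(ii) There are a periodic $\delta$-stimulus of mean rate less than $r$ and an integer $n_0$ such that, for every sequence $(\omega_j)$ in $\{0,1\}$, some response in $\mathcal A_\delta$ has exactly $n_0+q\omega_j$ events in the $j$-th period for all $j$.*

*Proof.* See Appendix.

In (i), each rate is observed on an open set of initial states, because the responses are stable and clean. In (ii), if the period is $T$, every number in $[n_0/T,(n_0+q)/T]$ is the firing rate of some response; no stability is claimed there. In both parts the extra events are complete turns around $\Gamma$, so they do not come from borderline threshold crossings.

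**Corollary 1** (A common threshold). *Let $r_{\rm time}(\delta)$ be the infimum of the mean rates of periodic $\delta$-stimuli with two distinct periodic responses in $\mathcal A_\delta$. Define $r_{\rm rate}(\delta)$ in the same way, requiring the two responses to be locally exponentially stable and to have different firing rates. Then*

$$\lim_{\delta\to0}r_{\rm time}(\delta)=\lim_{\delta\to0}r_{\rm rate}(\delta)=r_*.$$

*Proof.* See Appendix.

## V. Discussion

### A. Phase offsets vs rate offsets

While two trials stay on the tonic cycle, a common weak input can stretch their phase lag to almost a full turn. The leading trial then has $q$ more events, although the two states are nearly equal again. A pause brings both near rest, where their small difference still records which trial is which. Below $r_*$ this record fades under every admissible train. Above $r_*$ it can be amplified and used again, so a bounded phase offset becomes a difference in spike count that grows linearly in time.

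### B. Regular vs patterned trains

The rate at which a regular train first produces an instability overestimates $r_*$. Let $\lambda_0$ be the slowest decay rate of (1) linearized at rest. Suppose an unmodulated periodic train of mean rate $\rho$ has a periodic response in $\mathcal A$ with Floquet exponent $\chi>0$. Every certificate satisfies $\lambda\le\lambda_0$ and $\chi\le\rho\ln k-\lambda$. Hence

$$r_*\le\frac{\lambda_0}{\lambda_0+\chi}\,\rho<\rho .$$

A strongly unstable response thus implies rate unreliability at much lower mean input rates.

### C. Worst-case vs typical stimuli

The stimuli of Theorem 3 are finely tuned, and the theorem says nothing about typical random trains. Their period depends on $r$, $\delta$ and the prescribed counts, and we give no uniform lower bound on the rate gap. The modulation can be arbitrarily small, but we do not prove that it can be removed. Assumptions 1 and 3 are hypotheses, which we do not verify for particular Hodgkin–Huxley parameters.

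## VI. Conclusions

For the neurons considered here, the optimized dwell-time bound is the exact limit of robust contraction on the states reachable from rest. It is also the exact limit below which all periodic responses to a periodic stimulus must share one firing rate. In this worst-case sense, counting spikes instead of timing them does not enlarge the safe range of input rates. Whether the two thresholds also coincide for strictly unmodulated trains remains open.

## Appendix

We shift coordinates so that $y^*=0$ and set $d=m+1$. Let $A$ be the Jacobian of (1) at rest and $\mathbf e$ the unit vector of the $v$-axis. We first record three operations and some facts about $\Gamma$.

**Compensation.** Adding $\bar g_s(\tilde s-s)$ to $a$ and $\bar g_sE_s(\tilde s-s)$ to $b$ makes $y$ evolve as if the synaptic state were $\tilde s$. A small error in $s$ is therefore equivalent to a small modulation, and can be cancelled exactly.

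**Clamping.** Given a response $(x,v)$ and a continuous, piecewise $C^1$ voltage $\tilde v$, solve the gating equations along $\tilde v$ and define a new $b$ by the voltage equation. Then $(\tilde x,\tilde v)$ is a response. The gate errors obey uniformly stable scalar linear equations forced by $O(|\tilde v-v|)$. Hence, for a small fixed $\sigma\ge0$, the bounds

$$\|\tilde x(0)-x(0)\|\le\varepsilon,\qquad |\tilde v-v|+|\dot{\tilde v}-\dot v|=O(\varepsilon e^{-\sigma t})$$

imply that $\tilde x-x$ and the change in $b$ are $O(\varepsilon e^{-\sigma t})$.

**Cleaning.** A finite response with $v\ne v_{\rm th}$ at its endpoints becomes clean after an arbitrarily small change of $b$. Indeed, clamp it to a piecewise linear voltage with the same initial value, close to $v$ in value and slope, whose vertices avoid $v_{\rm th}$ and whose slopes avoid $0$ and $\gamma$.

**The cycle.** Parametrize $\Gamma$ by a solution $y_\Gamma(t)$ of minimal period $P$, with $v_\Gamma(0)\neq v_{\rm th}$. The asymptotic phase $\Theta\in\mathbb R/P\mathbb Z$ is smooth on the basin of $\Gamma$ [19]; we take $\Theta(y_\Gamma(t))=t$. When $s\equiv1$,

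$$\dot\Theta=1+Q(y)(b-av),\qquad Q=C^{-1}\partial_v\Theta.\tag{4}$$

A periodic voltage determines a unique bounded solution of the gating equations on $\mathbb R$. Thus $v_\Gamma$ has minimal period $P$.

The gradient $\pi(t)=\nabla\Theta(y_\Gamma(t))$ is a nonzero periodic solution of the adjoint equation, so it is analytic. If its voltage component vanished identically, the others would satisfy $\dot\pi_j=\pi_j/\tau_j$ and would vanish by periodicity. Therefore both $Q(y_\Gamma(t))$ and $\dot v_\Gamma(t)$ have isolated zeros.

A *tube* is a small compact sublevel set of a Lyapunov function for $\Gamma$. It is forward invariant under $s\equiv1$ and sufficiently small modulations.

By (2), a train of period $T_0$ started with $s$ close enough to $1$ maintains $1-s\le\alpha T_0/(1-e^{-\beta})$. Starting from rest, a short cluster of impulses brings $s$ that close to $1$ while $y$ stays in the basin of $\Gamma$. The periodic train and an $O(T_0)$ compensation then reproduce $s\equiv1$ exactly. We call this *saturation*. Letting $T_0\to0$ shows that $\{1\}\times\Gamma\subset\mathcal A$.

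### Proof of Theorem 1

Choose a certificate and $\lambda'$ with $r\ln k<\lambda'<\lambda$. Choose $T$ with $ce^{-\lambda T}<e^{-\lambda'T}$.

Two synaptic states under the same train stay in $[0,1]$ and never move apart. By Grönwall's lemma, $X(T)$ is therefore Lipschitz in $z(0)$ and $(a,b)$, uniformly over trains. Since $k^{N(T)}\ge1$, there are $\varrho,\delta>0$ such that

$$\|X(T)\|\le k^{N(T)}e^{-\lambda'T}$$

for all $\delta$-stimuli and all initial states in $\mathcal Z$ within $2\varrho$ of $\mathcal A$. Decrease $\delta$ so that $\mathcal A_\delta$ lies within $\varrho$ of $\mathcal A$.

While a response stays within $2\varrho$ of $\mathcal A$, chaining this estimate gives

$$\|\partial y(t_2)/\partial y(t_1)\|\le c'k^{N_0}e^{-(\lambda'-r\ln k)(t_2-t_1)}.$$

Also $|\partial s(t)/\partial s(0)|\le e^{-\alpha t}$. Variation of constants then yields $\|\partial z(t)/\partial z(0)\|\le K_0e^{-\sigma t}$ for some $K_0\ge1$ and $\sigma>0$.

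Suppose $z_1(0),z_2(0)\in\mathcal A_\delta$ are at most $\varrho/(2K_0)$ apart. By a first-exit argument, all responses from the segment joining them remain within $\varrho/2$ of $z_1(t)$. The claimed estimate follows for this pair.

The compact set $\mathcal A_\delta$ is connected, because the unforced flow takes each of its points to $z^*$ within it. Any two of its points are thus joined by a chain of boundedly many such pairs, which proves the estimate in general.

A periodic stimulus of mean rate at most $r$ satisfies the counting bound for some $N_0$. An iterate of its period map is then a contraction of $\mathcal A_\delta$, which gives the last assertion. ∎

### Proof of Lemma 1

A certificate exists by [5], so $r_*>0$. An unmodulated train of small period $T_0$ keeps all responses from $\{1\}\times\Gamma$ in a tube. The phase winds once along the image of this closed curve at every time, so the diameter of the image does not tend to zero. Theorem 1 gives $r_*\le1/T_0$. ∎

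### Words and loops

Fix $\delta>0$ and $r>r_*$ from now on. Choose $T_s$ with $\bar g_s(1+|E_s|)e^{-\alpha T_s}\le\delta/2$.

A *block* is a finite stimulus with $\sup|a|,\sup|b|<\delta/2$ that either has no impulses (is *silent*) or has none in its last $T_s$ time units. It defines an analytic local diffeomorphism $\mathcal Y\to\mathcal Y$, computed with $s(0)=0$. A *word* $w$ is a finite sequence of blocks, and $\Phi_w$ is the composition of their maps. A *loop* is a word with $\Phi_w(0)=0$, and its Jacobian is $D\Phi_w(0)$. A word has *constant count* on a set if all its trajectories from that set are clean and have the same number of events.

When blocks are played in succession, $s\le e^{-\alpha T_s}$ at each junction. Compensating this residual turns any word into a $\delta$-stimulus with exactly the intended $y$-dynamics.

When a word is repeated, we compensate along the periodic solution of (2) and obtain a periodic $\delta$-stimulus. Orbits of $\Phi_w$ are then responses. The Floquet multipliers at a fixed point are the eigenvalues of $D\Phi_w$ and one synaptic multiplier in $(0,1)$.

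**Lemma 2** (Control at rest).

*(i) There is an open ball $B_0$ about $0$ in which any point can be steered to any other by a silent block of unit length, with $v\ne v_{\rm th}$ throughout. Moreover, for each $\zeta\in\mathbb R^d$ there are silent blocks of unit length and size $O(\varepsilon)$ whose maps $S_\varepsilon$ satisfy*

$$\varepsilon^{-1}S_\varepsilon(\varepsilon y)\to e^Ay+\zeta\qquad(\varepsilon\to0)$$

*in $C^1$ on bounded sets.*

*(ii) There is a smooth family of silent loops $g_p$, with $p$ in a bounded open subset of $\mathbb R^{d^2}$, whose trajectories from $0$ stay at $0$. Their Jacobians define a diffeomorphism $p\mapsto G(p)$ onto an open set $\mathcal O$ of matrices.*

*Proof.* Write

$$A=\begin{pmatrix}-\Lambda&\mathbf c\\ \mathbf f^\top&a_0\end{pmatrix}.$$

By Assumption 2, $\Lambda$ is diagonal with distinct entries, and $\mathbf c,\mathbf f$ have no zero entries. So the vectors $\Lambda^j\mathbf c$ span $\mathbb R^m$, as do the vectors $\Lambda^j\mathbf f$. In particular $(A,\mathbf e)$ is controllable. Part (i) follows by linearization and the implicit function theorem, with $b$ as the control.

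For (ii), take $b=0$ and $a\in\{0,\delta/4\}$. The origin remains an equilibrium, with variational matrix $A-a\Pi/C$, where $\Pi=\mathbf e\mathbf e^\top$.

Consider the Lie algebra generated by $A$ and $\Pi$. The block-diagonal, upper and lower parts of $A$ lie in different eigenspaces of $[\Pi,\cdot\,]$, so each belongs to this algebra. So does $\operatorname{diag}(\Lambda,0)$. Its repeated brackets with the upper and lower parts span all off-diagonal matrix units of the last row and column. Together with $\Pi$, these generate $\mathfrak{gl}(d)$.

For bracket-generating vector fields on an $n$-manifold, Krener's theorem [20] provides a composition of $n$ flows whose endpoint has full rank as a function of the durations, at some positive durations. Apply it on $GL(d)$ and let $p$ be the durations. ∎

We enlarge $T_s$ so that

$$[0,e^{-\alpha T_s}]\times B_0\subset\mathcal A_\delta .\tag{5}$$

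This is possible because a state $(s,y)$ with small $s>0$ and $y\in B_0$ is reached by one impulse, a long pause and a compensated steering block.

Call a pair $(\rho,\chi)$ *admissible* if, for all large $t$, there is a loop with a clean trajectory from $0$, duration $t+O(1)$, $\rho t+o(t)$ impulses, and Jacobian of norm at least $e^{\chi t-o(t)}$.

Call a response *regular with exponent $\chi$* if $X(t)=R(t)e^{tD}B$, where $B$ is invertible, $D$ is real diagonal with largest entry $\chi$, and $\|R(t)^{\pm1}\|=e^{o(t)}$. Responses with a periodic variational equation are regular by Floquet's theorem.

**Lemma 3** (Closing). *Let a response start in $\mathcal A$ under a $\delta/4$-stimulus, in which impulses may coincide. If $N(t)/t\to\rho$ and the response is regular with exponent $\chi$, then $(\rho,\chi)$ is admissible.*

*Proof.* Denote the response by $\bar z$. Steer $z^*$ to within $\varepsilon$ of $\bar z(0)$ by a $\delta/4$-stimulus, and reset the clock. Play the given stimulus, compensate $s-\bar s$, and clamp the voltage to

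$$\bar v(t)+(v(0)-\bar v(0))e^{-t}.$$

For small $\varepsilon$, the total modulation stays below $\delta/2$. The variational matrix differs from that along $\bar z$ by an exponentially decaying matrix $W(t)$.

Substituting $e^{\chi t}R(t)\xi$ in the new variational equation gives

$$\dot\xi=(D-\chi I+R^{-1}WR)\,\xi .$$

Choose $t_0$ with $\int_{t_0}^\infty\|R^{-1}WR\|<1/4$, and let $\xi(t_0)$ be a coordinate vector for the entry $\chi$. Then $\|\xi\|\le e^{1/4}$ for $t\ge t_0$, and that coordinate stays above $1-e^{1/4}/4>0$. The new Jacobian therefore has norm at least $e^{\chi t-o(t)}$.

At time $t$, append a fixed pause, longer than $T_s$, that takes the $y$-component of every state of $\mathcal Z$ into $B_0$. Separate coincident impulses and clean the trajectory. Make these changes so small that the endpoint stays in $B_0$ and the Jacobian norm changes by at most a factor two. Finally, steer to $0$. The added pieces have bounded duration, so their Jacobians and inverses are bounded independently of $t$. ∎

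### Proof of Theorem 2

*Step 1: two admissible pairs.* The rest state gives a pair with $\rho=0$.

For a pair with $\chi>0$, start at $(1,y_\Gamma(0))$, saturate, and add

$$a=-\varepsilon Q(y_\Gamma)\dot v_\Gamma,\qquad b=av_\Gamma .$$

Then $y_\Gamma$ is still a solution. At $\varepsilon=0$, its simple multiplier $1$ has right and left eigenvectors $\dot y_\Gamma$ and $\nabla\Theta$. This multiplier becomes

$$1+\varepsilon\int_0^P\big(Q(y_\Gamma)\dot v_\Gamma\big)^2dt+O(\varepsilon^2),$$

which exceeds $1$ for small $\varepsilon>0$. Lemma 3 applies.

*Step 2: failed certificates.* Let $\kappa>0$, $r'>r_*$ and $\varepsilon>0$. We show that some admissible pair satisfies

$$\chi>\kappa(\rho-r')-\varepsilon.\tag{6}$$

Consider the tuples $(z,z',X,N)$ such that an unmodulated train with $N$ impulses takes $z\in\mathcal A$ to $z'$ in unit time, with Jacobian $X$. Their closure in $\mathcal A^2\times GL(d)\times(\mathbb N_0\cup\{\infty\})$ is compact. Each of its elements with finite $N$ is realized by a train, possibly with coincident impulses.

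Let $\Omega$ be the compact shift space of sequences of these elements with $z_i'=z_{i+1}$. The functions

$$f_n=\ln\|X_{n-1}\cdots X_0\|-\kappa\sum_{i<n}N_i+\kappa r'n$$

are subadditive and upper semicontinuous, with values in $[-\infty,\infty)$. If $\sup f_n<0$ for some $n$, then chaining would make $(e^\kappa,\kappa r')$ a certificate. Since $r'>r_*$, we have $\sup f_n\ge0$ for all $n$.

For such sequences, the semi-uniform subadditive ergodic theorem [21, Thm. A.3] states that

$$\inf_n\frac1n\sup_\Omega f_n=\sup_{\mu\text{ ergodic}}\ \inf_n\frac1n\int f_n\,d\mu .$$

Take an ergodic $\mu$ for which the infimum on the right exceeds $-\varepsilon$. The number of impulses per step is then integrable; call its mean $\rho$. By Birkhoff's theorem and Oseledets' theorem in the form of [22], a typical sequence defines a response with $N(t)/t\to\rho$ that is regular with exponent

$$\chi=\lim_n\frac1n\int\ln\|X_{n-1}\cdots X_0\|\,d\mu .$$

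This pair satisfies (6), and it is admissible by Lemma 3.

*Step 3: convexity.* We claim that the convex hull of the admissible pairs meets the quadrant $\{\rho<r,\ \chi>0\}$. Otherwise, separation gives $c_1,c_2\ge0$, not both zero, with $c_1\chi\le c_2(\rho-r)$ for all admissible pairs. The two pairs of Step 1 force $c_1>0$ and $c_2>0$. This contradicts (6) with $\kappa=c_2/c_1$, $r'\in(r_*,r)$ and $\varepsilon<\kappa(r-r')$.

*Step 4: concatenation.* Since $\mathcal O$ contains a ball, there is $c>0$ such that, for all matrices $X,X'$,

$$\sup_{G\in\mathcal O}|\operatorname{tr}(GX)|\ge c\|X\|,\qquad \sup_{G\in\mathcal O}\|X'GX\|\ge c\|X'\|\|X\|.$$

The second inequality follows from the first, applied to a rank-one matrix built from leading singular vectors.

Take a finite convex combination $\sum_i\omega_i(\rho_i,\chi_i)$ in the quadrant. Concatenate corresponding loops of durations $\omega_it+O(1)$, inserting suitable loops $g_p$ between them. For large $t$, the result has mean rate less than $r$ and an arbitrarily large Jacobian. One more $g_p$ makes the absolute trace exceed $d$, so the spectral radius exceeds $1$.

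Repeating this loop proves the theorem, with (5) giving membership in $\mathcal A_\delta$. Note that its trajectory from $0$ is clean. ∎

### Proof of Theorem 3

We reduce the dynamics to compositions of scalar maps. Lemma 4 supplies affine maps at a low input rate. Lemma 5 supplies a fold and a way of adding events. Lemma 6 shows that these are enough.

**Lemma 4** (Links). *There are an analytic function $\psi$ on a neighborhood $U$ of $0$ with $D\psi(0)\ne0$, an analytic curve $u:\mathbb R\to\mathcal Y$ with $u(0)=0$, and an open interval $J\ni0$ embedded by $u$ in $B_0$, with the following property.*

*For every increasing affine map $L$ of $\mathbb R$, there is a sequence of words, called $L$-links, whose maps converge to $u\circ L\circ\psi$ in $C^1$ on compact subsets of $U$. Their impulse numbers $N$ and durations $T$ satisfy $N-rT\to-\infty$. On any compact set where $L\circ\psi$ takes values in $J$, all sufficiently late links have constant count.*

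*Proof.* *Two loops.* The loop of Theorem 2 has Jacobian $GX$, where $G$ may vary in $\mathcal O$. Perturb $G$ so that the eigenvalues are simple and their arguments are rational multiples of $\pi$. Some power $(GX)^n$ is then diagonalizable with positive eigenvalues. Perturbing its leftmost factor $G$ makes them distinct.

This gives a clean loop $w_\uparrow$ of mean rate less than $r$, with distinct positive eigenvalues, the largest being $\nu_\uparrow>1$. Starting instead from a long pause gives a silent loop $w_\downarrow$ of the same kind with $\nu_\downarrow<1$. Write the leading eigenprojections as $e_\uparrow\ell_\uparrow$ and $e_\downarrow\ell_\downarrow$. The Jacobian of $w_\downarrow$ can vary in an open set, so after a choice of sign we may assume

$$\ln\nu_\uparrow/\ln\nu_\downarrow\notin\mathbb Q,\qquad c_0:=\ell_\uparrow e^Ae_\downarrow>0.$$

*Two limits.* These are the classical limits of Koenigs and Poincaré. For either loop, let $\Phi$, $X$ and $\nu$ be its map, Jacobian and leading eigenvalue. Extend $\Phi$ holomorphically near $0$ and use a norm with $\|X\|=\nu$. Then

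$$\|\Phi(y)\|\le\nu\|y\|\,(1+O(\|y\|)).$$

If $\nu<1$, induction gives $\|\Phi^j(y)\|\le2\nu^j\|y\|$ for small $y$. So $\xi_j=\nu^{-j}\Phi^j(y)$ satisfies $\xi_{j+1}=(X/\nu)\xi_j+O(\nu^j\|y\|^2)$. Hence

$$\nu_\downarrow^{-j}\Phi_\downarrow^j(y)\to\psi(y)e_\downarrow,\qquad \psi(y)=\ell_\downarrow y+O(\|y\|^2).\tag{7}$$

If $\nu>1$, set $F_n(y)=\Phi^n(\nu^{-n}y)$. The same induction gives $\|F_n(y)\|\le2\|y\|$ on a fixed complex ball. By Cauchy's estimates, on a smaller ball the $F_n$ are uniformly Lipschitz and $F_j(y)=(X/\nu)^jy+O(\|y\|^2)$ uniformly in $j$. Thus

$$F_{n+j}(y)=F_n\big(\nu^nF_j(\nu^{-n}y)\big)=F_n\big((X/\nu)^jy\big)+O(\nu^{-n}).$$

Since $(X/\nu)^j\to e_\uparrow\ell_\uparrow$, the sequence is Cauchy and its limit depends only on $\ell_\uparrow y$:

$$F_n(y)\to u(\ell_\uparrow y),\qquad u'(0)=e_\uparrow.\tag{8}$$

Both limits hold in $C^1$ by holomorphy. The identity $F_n(y)=\Phi^j(F_{n-j}(\nu^{-j}y))$ extends (8) to all bounded real sets.

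*The links.* Let $L(\theta)=L'\theta+L(0)$. By irrationality, we can let $n,j\to\infty$ with $\nu_\uparrow^n\nu_\downarrow^j\to L'/c_0$. In Lemma 2(i), take $\varepsilon=\nu_\uparrow^{-n}$ and $\zeta$ with $\ell_\uparrow\zeta=L(0)$. By (7) and (8),

$$\Phi_\uparrow^n\circ S_\varepsilon\circ\Phi_\downarrow^j\to u\circ L\circ\psi .$$

Only the copies of $w_\uparrow$ contain impulses, so $N-rT\to-\infty$.

For small $U$, the part before these copies stays near rest and never meets the threshold. Let $B_1\subset B_0$ be an open ball about $0$ on which $w_\uparrow$ has constant count, and choose $J$ so that $u$ embeds it in $B_1$.

The copies of $w_\uparrow$ start at the points $F_{n-i}(\nu_\uparrow^{-i}y_n)$, $1\le i\le n$, where $y_n$ is bounded and $\ell_\uparrow y_n\to\theta=L(\psi(y))\in J$. For large $i$ these points lie in $B_1$ by the bound on $F_n$. For the finitely many other $i$, they converge to $u(\nu_\uparrow^{-i}\theta)\in B_1$. Both statements are uniform on compact sets, so the count is constant. ∎

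**Lemma 5** (Fold and slip). *There are words $w_0,w_1$ and open intervals $J_0,J_-,J_+\subset J$ such that $h_i=\psi\circ\Phi_{w_i}\circ u$ is analytic on $J$ and the following hold.*

*(i) The function $h_0$ has a nondegenerate critical point in $J_0$, and $w_0$ has constant count near $u(J_0)$.*

*(ii) The function $h_1$ is nonconstant. The word $w_1$ has constant count near each of $u(J_-)$ and $u(J_+)$, and the second count exceeds the first by $q$.*

*Proof.* Put $\psi_p=\psi\circ\Phi_{g_p}$, so that $D\psi_p(0)=D\psi(0)G(p)$. By Lemma 2(ii), after restricting $p$, there is an open ball $U'$ about $0$ on which

$$\partial_p\big(D\psi_p(y)\xi\big)\ne0\qquad\text{for all }\xi\ne0.\tag{9}$$

Take $U'$ so small that $g_p$ maps it into $U$ without meeting the threshold. By (9) and Sard's theorem, on any given immersed curve in $U'$, the function $\psi_p$ has only nondegenerate critical points for almost every $p$.

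The word $w_1$ will enter the tonic regime, stretch a phase lag, and exit. We fix the exit first.

*Exit.* Starting with $s=1$, take a pause longer than $T_s$ that maps $\mathcal Y$ into $U'$. Clean its trajectory from $y_\Gamma(0)$, and call the resulting map $\Phi_{\rm out}$. Choose $p$ so that

$$H(t)=\psi_p\big(\Phi_{\rm out}(y_\Gamma(t))\big)$$

is nonconstant. Pick $t_1\in(0,P)$ with $H(t_1)\ne H(0)$. We treat $H(t_1)>H(0)$; the other case uses a minimum in place of a maximum.

Choose $\eta\in(0,P-t_1)$ so small that on $[-\eta,0]$ we have $H<H(t_1)$ and $v_\Gamma\ne v_{\rm th}$, and the exit has constant count near $y_\Gamma([-\eta,0])$.

*Counting in a tube.* Around the threshold crossings of $\Gamma$, take disjoint closed phase arcs that avoid $[-\eta,0]$ and on which $\dot v_\Gamma\notin\{0,\gamma\}$. In a thin tube with small modulation, the phase increases and $v\ne v_{\rm th}$ outside these arcs. Each passage through an arc has one clean crossing, which is an event exactly when it is one on $\Gamma$. A trajectory whose lifted phase runs from near $0$ to $[jP-\eta,jP]$ therefore has $jq$ events.

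*Entry.* From rest, saturate until the state is inside this tube with phase $0$, and clean that trajectory. Prepend a loop $g_{p'}$ such that the final phase from $u(\theta)$ has nonzero derivative at $\theta=0$. This is possible because $\mathcal O$ is open.

Choose $\theta_-,\theta_+$ near $0$ so that the arc of $u$ between them has constant count and lands in the tube, with lifted lag $\Delta=\Theta_+-\Theta_-\in(0,P-\eta)$.

*Slip.* Keep the synapse saturated. Along the two trajectories $y_\pm$, write $Q_\pm=Q(y_\pm)$ and define

$$b=\varepsilon(Q_+-Q_-),\qquad a=-\varepsilon(Q_+v_+-Q_-v_-),$$

with $\varepsilon>0$ small. Once computed, these are fixed functions of time, applied to every initial state. By (4),

$$\dot\Delta=(a^2+b^2)/\varepsilon\ge0.$$

Suppose $\Delta$ never reaches $P-\eta$. It then converges to some $\Delta_\infty\in(0,P)$. On the $\omega$-limit set of the pair, $a=b=0$. This compact invariant set therefore lies in $\Gamma\times\Gamma$, and both $Q(y_\Gamma)$ and $Q(y_\Gamma)v_\Gamma$ are $\Delta_\infty$-periodic. Since $Q(y_\Gamma)$ has isolated zeros, $v_\Gamma$ is $\Delta_\infty$-periodic. This contradicts the minimality of $P$.

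When $\Delta=P-\eta$, switch off this forcing and wait until $\Theta_-=jP$ with $j$ large. The image of the arc is now arbitrarily close to $\Gamma$. Its ends are near $y_\Gamma(0)$ and $y_\Gamma(-\eta)$, and have produced $jq$ and $(j+1)q$ events in the tube. By continuity of the lifted phase, an interior point is near $y_\Gamma(t_1)$.

Apply the exit, compensated to start from $s=1$, and then $g_p$. This defines $w_1$. The value of $h_1$ at that interior point exceeds both $h_1(\theta_\pm)$. So (ii) holds with small intervals $J_\pm$ about $\theta_\pm$.

*Fold.* Perturb $p$ so that all critical points of $h_1$ are nondegenerate. This preserves (ii) and gives a nondegenerate local maximum $\theta_0$ between $\theta_-$ and $\theta_+$.

Clean the trajectory from $u(\theta_0)$ up to the final loop $g_p$. By (9) and the implicit function theorem, a small change of $p$ restores a zero derivative at $\theta_0$. The second derivative stays nonzero, and the trajectory stays clean because $g_p$ does not meet the threshold. The resulting word is $w_0$. ∎

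Let $\mathcal S$ consist of the functions $\mathbb R\to\mathbb R$ that, on each compact interval, are $C^1$ limits of compositions of increasing affine maps and $h_0|_{J_0}$. This class is closed under composition and under local $C^1$ limits.

**Lemma 6** (Interpolation). *Any $M$ distinct points can be sent into any $M$ prescribed open intervals by an element of $\mathcal S$. Some element of $\mathcal S$ has at least $M$ fixed points with zero derivative.*

*Proof.* Rescaling $h_0$ at its critical point shows that $\varsigma\theta^2\in\mathcal S$ for one sign $\varsigma$. As $n\to\infty$,

$$\frac{\varsigma(\theta-\varsigma n)^2}{2n}-\frac{\varsigma n}2\to-\theta .$$

So $\mathcal S$ contains all affine maps and $\theta^2$. The $n$-th iterate of $2\theta^2-1$, evaluated at $1-\theta^2/(2\cdot4^n)$, equals $\cos\big(2^{n+1}\arcsin(\theta/2^{n+1})\big)$. Hence $\cos\in\mathcal S$.

Translate the given points $\theta_i$ to be positive. The analytic functions $t\mapsto\cos(t\theta_i)$ are linearly independent. For all but countably many $t$, their values $c_i$ are therefore rationally independent. By Kronecker's theorem, the vectors $(\cos(t'c_i))_i$, $t'\in\mathbb R$, are dense in $[-1,1]^M$. A final dilation proves the first claim.

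For the second, take a prime $n\ge M$. The $n$-th iterate of $0$ under $\theta^2+c$ is negative for $-1<c<0$ and equals $2$ for $c=-2$. It thus vanishes for some $c<0$. The period of $0$ divides $n$ and is not $1$, so the $n$-th iterate has $n$ fixed points with zero derivative. ∎

*Proof of part (i).* Let $\phi\in\mathcal S$ have fixed points $\xi_1,\dots,\xi_M$ with zero derivative. Starting from these points, perform $\max_in_i$ rounds. In round $j$, use Lemma 6 to send the $i$-th point into $J_+$ if $j\le n_i$, and into $J_-$ otherwise. Then apply $h_1$. Since $h_1$ is analytic and nonconstant, the target intervals can be chosen so that the resulting points are distinct.

After the last round, send the $i$-th point into the basin of $\xi_i$ and apply a high iterate of $\phi$. The whole composition maps a small closed interval about each $\xi_i$ into its interior, with derivative less than $1/2$ in absolute value.

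These properties persist when each element of $\mathcal S$ is replaced by a close finite approximation. After conjugating by the initial affine map, we obtain

$$f=L_n\circ h_{i_n}\circ\cdots\circ L_1\circ h_{i_1},\tag{10}$$

with increasing affine maps $L_j$. It has $M$ distinct fixed points $\theta_i$ with $|f'(\theta_i)|<1$. Along the $i$-th orbit, every argument of $h_0$ lies in $J_0$. Exactly $n_i$ arguments of $h_1$ lie in $J_+$, and the others lie in $J_-$.

Let $w$ consist of $w_{i_1}$, an $L_1$-link, $w_{i_2}$, an $L_2$-link, and so on. As the links lengthen, $\Phi_w$ converges in $C^1$ near each $u(\theta_i)$ to a map $F$ that factors through $u$ and satisfies $F\circ u=u\circ f$.

The only possibly nonzero eigenvalue of $DF(u(\theta_i))$ is $f'(\theta_i)$. So, in an adapted norm, $F$ contracts a small ball about $u(\theta_i)$ into its interior. For long links, $\Phi_w$ does the same and has an exponentially stable fixed point there.

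By Lemmas 4 and 5, these $M$ trajectories are clean. Their counts agree in each link and each copy of $w_0$, while each passage through $J_+$ in $w_1$ adds $q$ events. The counts are therefore $n_0+qn_i$.

The number of copies of $w_0$ and $w_1$ is fixed, and $N-rT\to-\infty$ along the links. So $w$ has mean rate less than $r$ when the links are long. The fixed points lie in $B_0$, and (5) places the responses in $\mathcal A_\delta$.

*Proof of part (ii).* Choose two points in each of $J_\pm$, with four distinct values of $h_1$. Let $I\subset J$ be a compact interval containing all four in its interior. By Lemma 6, there is a map (10), with $h_1$ as its first factor and no other $h_1$, that sends the two points of each pair to opposite sides of $I$. Hence there are compact intervals $I_\pm\subset J_\pm\cap\operatorname{int}I$ that $f$ maps onto $I$, with endpoints going to opposite endpoints. Build $w$ and $F$ as before.

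Let $\varpi$ be a smooth function near $u(I)$ with $\varpi\circ u=\mathrm{id}$, and set

$$V=\{y:\|y-u(\varpi(y))\|\le\varepsilon\},\qquad V_\pm=V\cap\varpi^{-1}(I_\pm).$$

Call a path in $V$ *crossing* if its $\varpi$-values cover $I_-\cup I_+$. The path $u|_I$ is crossing. Every crossing path has a subpath in each $V_\pm$ whose $\varpi$-values join the ends of $I_\pm$.

On $V_\pm$ we have $F(y)=u\big(f(\varpi(y))+O(\varepsilon)\big)$. Take $\varepsilon$ small and then the links long. The image under $\Phi_w$ of each such subpath is then crossing again. Moreover, $V_\pm\subset B_0$, the word $w$ has mean rate less than $r$, and it has constant counts $n_0$ on $V_-$ and $n_0+q$ on $V_+$.

Given $(\omega_j)$, select successive subpaths in $V_+$ when $\omega_j=1$ and in $V_-$ when $\omega_j=0$. Their parameter intervals are nested and compact. A common point gives an orbit with the prescribed counts, and its response lies in $\mathcal A_\delta$ by (5). ∎

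### Proof of Corollary 1

Theorem 3(i) with $(n_1,n_2)=(0,1)$ gives $r_{\rm time}(\delta)\le r_{\rm rate}(\delta)\le r_*$ for every $\delta>0$. For each $r<r_*$, Theorem 1 gives $r_{\rm time}(\delta)\ge r$ for all small $\delta$. ∎
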